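\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Global Gain Thresholds for Adversarial Area Coverage on an Interval or with a Single Ordinary Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the coverage game of Zheng, Pirani and Spinello, in which $M$ ordinary agents run Lloyd's controller against $N$ adversaries carrying Gaussian risk densities. For $M=N=1$ on an interval, they found a local Hopf bifurcation when the ratio $\gamma$ of the control gains crosses a value $\gamma_c$. We prove that this threshold is global. The equilibrium is globally asymptotically stable exactly when $\gamma\ge\gamma_c$, and for each smaller ratio every other trajectory tends to a periodic orbit. We extend the Hopf bifurcation to any $M$, against one adversary on a sufficiently long interval. On every interval at least four standard deviations long, the ratio needed for all trajectories to converge has exact order $M^2$ for large $M$, uniformly in $N$. For $M=2$ and $N\ge3$ on a sufficiently long interval, almost no trajectory converges, whatever the ratio $\gamma\ge1$. Finally, for $M=1$ in any compact convex workspace of dimension $d$, all trajectories converge if $\gamma>d+1$. When also $N=1$, it suffices that $\gamma>2$, and this constant is optimal over workspaces.
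\end{abstract}

\section{Introduction}

Teams of mobile sensors are used to watch harbors, borders and other regions in which some locations matter more than others. The standard deployment method assigns a Voronoi cell to each agent and steers the agent to the centroid of its cell, weighted by a risk density~\cite{cortes,lloyd}. It has been extended to environments that change in a prescribed way~\cite{lee,keene}. An intruder, however, reacts to the deployment, and the designer must know how fast the sensors have to be for the closed loop to settle.

Zheng, Pirani and Spinello~\cite{zps} modeled this situation as a zero-sum game between $M$ ordinary agents and $N$ adversaries, with both groups following gradient-based controllers. For $M=N=1$ on an interval, they showed that the midpoint equilibrium loses stability through a Hopf bifurcation at an explicit gain ratio $\gamma_c$. Their convergence criterion for general populations involves a state-dependent ratio whose denominator vanishes at centroidal configurations, so it does not supply a constant gain. A revised version~\cite{zps2} proves that the bifurcation is supercritical, which yields a stable cycle for ratios slightly below $\gamma_c$. That result is local in both the state and the gain. The revision leaves open how the stabilizing ratio depends on the population sizes.

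The general theory of gradient descent--ascent gives local convergence to strict local minmax points above a finite timescale ratio~\cite{fiez}. It gives global guarantees when the fast player's problem is strongly convex or satisfies a Polyak--\L ojasiewicz inequality~\cite{lin,yang,doan}. We borrow from~\cite{yang,doan} the idea of combining the payoff and its best-response value in a Lyapunov function. Those results give sufficient ratios in terms of condition numbers, and they do not identify the thresholds of the coverage game.

In this work, we make the bifurcation result of~\cite{zps,zps2} global and extend it to larger populations. Our contributions are the following.

\begin{itemize}
\item For $M=N=1$ on an interval, the equilibrium is globally asymptotically stable if and only if $\gamma\ge\gamma_c$. For every $0<\gamma<\gamma_c$, all other trajectories tend to periodic orbits (Proposition~\ref{p:global}).

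\item For $N=1$ and any $M$ on an interval, the equilibrium is unique and changes stability at most once, through a Hopf bifurcation. As the interval grows, the critical ratio tends to $2/D_M$, where $D_M$ is the optimal mean squared error of an $M$-point quantizer of the standard Gaussian (Proposition~\ref{p:hopf}).

\item On an interval at least four standard deviations long, the ratio needed for global convergence has exact order $M^2$ for large $M$, with constants independent of $N$ (Proposition~\ref{p:scaling}). Some restriction on $M$ is necessary: for $M=2$ and $N\ge3$ on a long interval, this ratio is infinite (Proposition~\ref{p:never}).

\item For $M=1$ in any compact convex workspace in $\R^d$, every ratio above $d+1$ gives global convergence for all $N$. For $N=1$, the best constant valid for all such workspaces is $2$ (Proposition~\ref{p:convex}).
\end{itemize}

\section{Problem Formulation}

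Let $\Omega\subset\R^d$ be compact and convex, with nonempty interior. The ordinary agents occupy distinct points $P=(p_1,\dots,p_M)$ of $\Omega$. The adversaries occupy points $S=(s_1,\dots,s_N)$ of $\Omega$, which may coincide. We measure length in units of the standard deviation $\sigma$ of the risk density, and write $\psi$ for the standard Gaussian density. The collective risk is $\bar\phi(x)=\sum_j\psi(x-s_j)$. With $f_P(x)=\min_i|x-p_i|^2$, the payoff is
\begin{align}
\cH(P,S)=\sum_{j=1}^N h(P,s_j),\qquad h(P,s)=\int_\Omega f_P(x)\psi(x-s)\,dx .
\end{align}
The ordinary agents minimize $\cH$ and the adversaries maximize it. The best-response value is $\Phi(S)=\min_P\cH(P,S)$. These formulas also make sense for adversaries outside $\Omega$.

Let $m_i$ and $c_i$ be the mass and centroid of the $i$-th Voronoi cell under $\bar\phi$, and put $e_i=c_i-p_i$ and $e=(e_1,\dots,e_M)$. The configuration $P$ is \emph{centroidal} if $e=0$. Every minimizer of $\cH(\cdot,S)$ is centroidal. Let $c_j^s$ be the centroid of $\Omega$ under $f_P\,\psi(\cdot-s_j)$. The controllers of~\cite{zps} have gains $k^p$ and $k^s$. After scaling time so that $k^s=1$, they read
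\begin{align}\label{eq:dyn}
\dot p_i=\gamma e_i=-\frac{\gamma}{2m_i}\nabla_{p_i}\cH,\qquad
\dot s_j=c_j^s-s_j=\nabla_s\log h(P,s_j),
\end{align}
where $\gamma=k^p/k^s>0$.

Throughout the paper, either $d=1$ or $M=1$, so the vector field is analytic. All agents remain in $\Omega$, because they move toward points of $\Omega$. When $d=1$, we take $\Omega=[-\epsilon,\epsilon]$ and $p_1<\dots<p_M$. This order persists, since $\dot p_{i+1}-\dot p_i\ge-\gamma(p_{i+1}-p_i)$.

For a given workspace, we define the \emph{global stabilizing ratio} $\Gamma(M,N)$ as the infimum of all $\gamma_0\ge0$ such that, for every $\gamma>\gamma_0$, every trajectory of~\eqref{eq:dyn} converges to an equilibrium. It is infinite if there is no such $\gamma_0$. Adversaries that start at the same point stay together and obey the equations for $N=1$. Therefore
\begin{align}\label{eq:mono}
\Gamma(M,N)\ge\Gamma(M,1).
\end{align}
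The letter $C$ denotes positive constants that may change from line to line.

\section{Convergence and Stationary Points}

\subsection{A Convergence Criterion}

We first reduce convergence to a dissipation inequality for the centroid error $e$.

\begin{lemma}\label{l:conv}
Suppose that $\cH(\cdot,S)$ has a minimizer $P^*(S)$ that is analytic in $S$. Let $V=\cH-2\Phi$ or $V=\log\cH-2\log\Phi$. Suppose that, from some time on, a trajectory stays in a compact set of states and satisfies
\[
|P-P^*(S)|\le C|e|,\qquad \dot V\le-|e|^2/C .
\]
Then it converges to an equilibrium.
\end{lemma}

\begin{proof}
At $P=P^*(S)$ we have $\cH=\Phi$, $\nabla_P\cH=0$ and $\nabla_S\cH=\nabla\Phi$. Hence, along the trajectory,
\[
\nabla_PV=O(|e|),\qquad \nabla_SV=-\kappa\nabla_S\cH+O(|e|),
\]
where $\kappa=1$ or $\kappa=1/\cH$. Writing $Z=(P,S)$, we obtain $|\nabla V|\le C|\dot Z|$ and $\dot V\le C|e|^2-|\dot S|^2/C$. A convex combination of the last inequality with the hypothesis gives $\dot V\le-|\dot Z|^2/C$. In particular, $\dot V\le-|\nabla V||\dot Z|/C$, and $\dot V=0$ only where $\dot Z=0$. By \L ojasiewicz's theorem, a curve in a compact set with these two properties, for an analytic $V$, converges to a point~\cite{ama}. The limit of a trajectory is an equilibrium.
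\end{proof}

\subsection{Equilibria Against One Adversary}

In this subsection $d=N=1$. Let $v_i>0$ be the variance of the normalized risk density on the $i$-th cell. The uniqueness statement in the next lemma is classical~\cite{fleischer,kieffer}. We include the proof because its estimates are used later.

\begin{lemma}\label{l:cvt}
For each $s\in\R$ there is exactly one centroidal configuration $P^*(s)$. It is analytic in $s$, the Hessian $\cH_{pp}$ is positive definite there, and $0<dp_i^*/ds\le1$.
\end{lemma}

\begin{proof}
The centroid of a cell increases with each endpoint, and its derivative in $s$ is $v_i$. Translating both endpoints and $s$ translates the centroid, so the two endpoint derivatives sum to $1-v_i$. Thus $K=(\partial c_i/\partial p_k)$ is a nonnegative matrix whose $i$-th row sum is at most $1-v_i$.

The set of ordered configurations is convex, so the centroid map strictly reduces distances in the maximum norm. The minimizer of $\cH(\cdot,s)$ is therefore its only fixed point. There, $\cH_{pp}=2\diag(m_i)(I-K)$ is symmetric and strictly diagonally dominant with positive diagonal, hence positive definite. The implicit function theorem gives analyticity and $dP^*/ds=(I-K)^{-1}(v_i)_i$. The last claim follows from $(I-K)^{-1}=\sum_{n\ge0}K^n$ and $0<v_i\le((I-K)\mathbf 1)_i$.
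\end{proof}

The equilibria of~\eqref{eq:dyn} thus correspond to critical points of $\Phi$. We now show that there is only one.

\begin{lemma}\label{l:unique}
For every $M$, we have $\Phi''(0)<0$ and $s\Phi'(s)<0$ for $s\ne0$. Hence $(P^*(0),0)$ is the only equilibrium.
\end{lemma}

\begin{proof}
The function $\Phi$ is even, so it suffices to show that $\Phi''(s)<0$ at every critical point $s$. Fix one. List the cell endpoints and the agents of $P^*(s)$, measured relative to $s$, as $z_0<z_1<\dots<z_{2M}$. The agents have the odd indices. Define
\[
E_k(z_{k-1},z_k)=\int_{z_{k-1}}^{z_k}(x-\hat z_k)^2\psi(x)\,dx,\qquad F(z)=\sum_{k=1}^{2M}E_k,
\]
where $\hat z_k$ is whichever of $z_{k-1},z_k$ has odd index. For every increasing sequence with $z_{2M}-z_0=2\epsilon$, the number $F(z)$ is the cost of some placement and partition. Hence
\begin{align}\label{eq:upper}
F(z)\ge\Phi(-\epsilon-z_0),
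\end{align}
with equality at our sequence. Each $E_k$ has a negative derivative in its first argument and a positive derivative in its second. The first-order conditions in~\eqref{eq:upper}, together with $\Phi'(s)=0$, give positive numbers $T_0,\dots,T_{2M}$ with
\[
\frac{\partial E_k}{\partial z_{k-1}}=-T_{k-1},\qquad \frac{\partial E_k}{\partial z_k}=T_k,\qquad T_0=T_{2M}.
\]
Move along the line $z_k(t)=z_k+t/T_k$. This preserves $z_{2M}-z_0$, and each $E_k$ has zero derivative at $t=0$.

Write $p=\hat z_k$ and $r=z_k-z_{k-1}$, so that $E_k=\int_0^r u^2\psi(p\pm u)\,du$. Put $\kappa=1/(1+2\epsilon^2)$. On the convex set $0<u<r<2\epsilon$, the function $\exp(\kappa p^2/2)\,u^2\psi(p\pm u)$ is log-concave in $(p,r,u)$, because
\[
(\delta p\pm\delta u)^2+2(\delta u)^2/u^2\ge\kappa(\delta p)^2 .
\]
Marginals of log-concave functions are log-concave~\cite{prekopa}, so $\exp(\kappa p^2/2)E_k$ is log-concave in $(p,r)$. Since $p$ moves at nonzero speed along our line, $(\log E_k)''<0$. At $t=0$ this gives $E_k''<0$ for every $k$. By~\eqref{eq:upper}, $\Phi''(s)/T_0^2\le\sum_kE_k''<0$.
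\end{proof}

\section{Global Stability and Bifurcation Analysis}

In this section $d=N=1$. Let $\pi_s$ be the probability density on $\Omega$ proportional to $\psi(\cdot-s)$, and let $\hat\pi$ be the one proportional to $f_P\pi_s$. Differentiation under the integral gives
\begin{align}\label{eq:var}
\partial_s^2\log h(P,s)=\Var_{\hat\pi}(x)-1 .
\end{align}

\subsection{One Ordinary Agent and One Adversary}

Let $M=1$. The critical ratio found in~\cite{zps} is
\begin{align}
\gamma_c=\frac{\mu_4}{\mu_2}-1,\qquad \mu_k=\int_{-\epsilon}^{\epsilon}x^k\psi(x)\,dx .
\end{align}
It is the value of~\eqref{eq:var} at the equilibrium $(0,0)$, and it tends to $2$ as $\epsilon\to\infty$. The key step is to show that it is the global maximum of~\eqref{eq:var}.

We use the orthonormal polynomials $q_n$ of $\pi_s$, with positive leading coefficients. For $s=0$ these are, up to scaling, the truncated Hermite polynomials of~\cite{dominici}. The integrations by parts below are standard in the ladder-operator method~\cite{chen}, and differentiating zeros with respect to a parameter goes back to Markov~\cite{szego}. All zeros of $q_n$ lie in $(-\epsilon,\epsilon)$, so the numbers
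\[
A_n=q_n(\epsilon)\sqrt{\pi_s(\epsilon)},\qquad B_n=(-1)^nq_n(-\epsilon)\sqrt{\pi_s(-\epsilon)}
\]
are positive.

\begin{lemma}\label{l:ends}
If $s>0$, then $A_n>B_n$ for every $n\ge0$.
\end{lemma}

\begin{proof}
Write the three-term recurrence as $xq_n=\beta_{n+1}q_{n+1}+\alpha_nq_n+\beta_nq_{n-1}$. Here $|\alpha_n|<\epsilon$, $\beta_0=0$, and $\beta_n>0$ for $n\ge1$. At the endpoints it gives
\begin{align}\label{eq:rec}
\begin{aligned}
(\epsilon-\alpha_n)A_n&=\beta_{n+1}A_{n+1}+\beta_nA_{n-1},\\
(\epsilon+\alpha_n)B_n&=\beta_{n+1}B_{n+1}+\beta_nB_{n-1}.
\end{aligned}
\end{align}
Since $\pi_s'=(s-x)\pi_s$, integrating $(q_n^2\pi_s)'$ and $(xq_n^2\pi_s)'$ over $\Omega$ yields
\[
A_n^2-B_n^2=s-\alpha_n,\qquad \epsilon(A_n^2+B_n^2)=2n+1+\int_\Omega x(s-x)q_n^2\pi_s\,dx .
\]
As $n\to\infty$, the first quantity stays bounded and the second diverges. Hence $t_n=A_n/B_n$ tends to $1$.

Suppose that some $t_n\le1$. Then the sequence attains its minimum, at an index $n$ with $t_n\le1$. At this index $\alpha_n=s+B_n^2-A_n^2>0$. On the other hand, minimality and~\eqref{eq:rec} give
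\[
(\epsilon-\alpha_n)A_n\ge t_n(\epsilon+\alpha_n)B_n=(\epsilon+\alpha_n)A_n ,
\]
so $\alpha_n\le0$. This is a contradiction.
\end{proof}

\begin{lemma}\label{l:curv}
For all $p,s\in\R$, we have $\partial_s^2\log h(p,s)\le\gamma_c$, with strict inequality if $s\ne0$.
\end{lemma}

\begin{proof}
Let $x_1<x_2<x_3$ be the zeros of $q_3$. Gauss quadrature for $\pi_s$ at these nodes has positive weights and is exact up to degree five~\cite{szego}. Therefore $\hat\pi\propto(x-p)^2\pi_s$ has the same mean and variance as a probability measure on $\{x_1,x_2,x_3\}$. It follows that
\begin{align}\label{eq:spread}
\Var_{\hat\pi}(x)\le(x_3-x_1)^2/4 ,
\end{align}
whatever the value of $p$. At $s=0$, the polynomial $q_3$ is a multiple of $x^3-(\mu_4/\mu_2)x$, so the right side equals $\mu_4/\mu_2$. By~\eqref{eq:var} and symmetry, it remains to show that $x_3-x_1$ strictly decreases for $s>0$.

Fix $k$, put $g=q_3/(x-x_k)$, and write $x_k'=dx_k/ds$. The integral of $\prod_j(x-x_j(s))\exp(sx-x^2/2)$ against any fixed quadratic over $\Omega$ vanishes for all $s$. Differentiate this identity in $s$, and then take the quadratic to be $g$. The terms containing $x_j'$ with $j\ne k$ vanish by orthogonality, which leaves
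\[
x_k'\int_\Omega g^2\pi_s\,dx=\int_\Omega xq_3g\,\pi_s\,dx=1 .
\]
Next, $(q_3g\pi_s)'=\bigl(g^2+2q_3g'+(s-x)q_3g\bigr)\pi_s$, where these primes denote derivatives in $x$. Integrating over $\Omega$ and using orthogonality again, we find
\[
\frac1{x_k'}=\int_\Omega g^2\pi_s\,dx=1+\frac{A_3^2}{\epsilon-x_k}+\frac{B_3^2}{\epsilon+x_k}.
\]
All three zeros thus increase with $s$, so $x_1+x_3>0$ for $s>0$. Moreover,
\[
\frac1{x_3'}-\frac1{x_1'}=(x_3-x_1)\left[\frac{A_3^2}{(\epsilon-x_1)(\epsilon-x_3)}-\frac{B_3^2}{(\epsilon+x_1)(\epsilon+x_3)}\right].
\]
For $s>0$, the first fraction has the larger numerator by Lemma~\ref{l:ends}, and the smaller denominator because $x_1+x_3>0$. Hence $x_3'<x_1'$.
\end{proof}

\begin{proposition}\label{p:global}
Let $M=N=1$ and $\Omega=[-\epsilon,\epsilon]$, with any $\epsilon>0$ and $\gamma>0$.
\begin{enumerate}
\item[(a)] If $\gamma\ge\gamma_c$, the equilibrium $(0,0)$ is globally asymptotically stable.
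\item[(b)] If $\gamma<\gamma_c$, it is a source, and the $\omega$-limit set of every other trajectory is a nonconstant periodic orbit.
\end{enumerate}
In particular, $\Gamma(1,1)=\max\{0,\mu_4/\mu_2-1\}$.
\end{proposition}

\begin{proof}
(a) The mean $c(s)$ of $\pi_s$ is an increasing diffeomorphism from $\R$ onto $(-\epsilon,\epsilon)$. Let $\theta$ be its inverse. Since $\dot p=\gamma(c(s)-p)$ and $|c(s)|\le c(\epsilon)<\epsilon$ on $\Omega$, the position $p$ enters and remains in a compact subinterval of $(-\epsilon,\epsilon)$. Put $U=\partial_s\log h$, and define
\begin{align}
W(p,s)=\gamma\int_{\theta(p)}^{s}\bigl(c(u)-p\bigr)\,du-\int_0^pU\bigl(y,\theta(y)\bigr)\,dy .
\end{align}
The first term is positive unless $s=\theta(p)$. We have $U(y,\theta(y))=(\log\Phi)'(\theta(y))$, which has the sign of $-y$ by Lemma~\ref{l:unique}. Hence $W$ is positive definite. Along~\eqref{eq:dyn},
\begin{align*}
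\dot W&=\gamma\bigl(c(s)-p\bigr)\Bigl[U(p,s)-U(p,\theta(p))-\gamma\bigl(s-\theta(p)\bigr)\Bigr]\\
&=\gamma\bigl(c(s)-p\bigr)\int_{\theta(p)}^{s}\bigl(\partial_s^2\log h(p,u)-\gamma\bigr)\,du .
\end{align*}
By Lemma~\ref{l:curv}, the integrand is negative for $u\neq0$. The factor $c(s)-p$ has the sign of $s-\theta(p)$. Thus $\dot W<0$ unless $p=c(s)$. On a trajectory contained in $\{p=c(s)\}$, the position $p$ is constant, and hence so is $s$. The only such trajectory is the equilibrium, and LaSalle's principle proves (a).

(b) The Jacobian at $(0,0)$ has trace $\gamma_c-\gamma>0$ and determinant $-\gamma\Phi''(0)/\Phi(0)>0$. The equilibrium is therefore a source, and it belongs to the $\omega$-limit set of no other trajectory. There are no other equilibria, and $\Omega^2$ is compact and forward invariant. The Poincar\'e--Bendixson theorem gives (b).
\end{proof}

\begin{remark}
Part (a) includes $\gamma=\gamma_c$ when $\gamma_c>0$. By compactness, all trajectories then enter any prescribed neighborhood of the equilibrium once $\gamma$ is close enough to $\gamma_c$. Together with the supercriticality proved in~\cite{zps2}, this shows that for $\gamma$ slightly below $\gamma_c$ the Hopf cycle attracts every nonstationary trajectory. We do not prove that the cycle is unique for all $\gamma<\gamma_c$.
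\end{remark}

\begin{remark}
If $\mu_4\le\mu_2$, Lemma~\ref{l:curv} shows that the even function $\log h(0,\cdot)$ is concave, so no deviation of any size benefits the adversary. If $\mu_4>\mu_2$, a small deviation does. Since $p=0$ minimizes $h(\cdot,0)$, the midpoint is a global Nash equilibrium if and only if $\mu_4\le\mu_2$.
\end{remark}

\subsection{Hopf Bifurcation for Any Number of Ordinary Agents}

Now let $M$ be arbitrary, and let $a_M$ be the value of~\eqref{eq:var} at the equilibrium $(P^*(0),0)$. Let $D_M=\min_P\int_\R f_P\psi\,dx$, with the minimum taken over $M$ points of $\R$.

\begin{proposition}\label{p:hopf}
Let $N=1$, $M\ge1$ and $\Omega=[-\epsilon,\epsilon]$.
\begin{enumerate}
\item[(a)] If $a_M\le0$, the equilibrium is locally exponentially stable for all $\gamma>0$.
\item[(b)] If $a_M>0$, there is $\gamma_M>0$ such that the equilibrium is locally exponentially stable for $\gamma>\gamma_M$, and hyperbolic with exactly two unstable eigenvalues for $\gamma<\gamma_M$. A family of periodic orbits branches from it in a Hopf bifurcation at $\gamma_M$. With all quantities evaluated at the equilibrium,
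\begin{align}\label{eq:bounds}
\frac{a_M^2}{2\max_iv_i}\le\gamma_M\le\frac{2\sum_im_i}{\cH}.
\end{align}
\item[(c)] For fixed $M$, we have $a_M>0$ for all large $\epsilon$, and $\gamma_M\to2/D_M$ as $\epsilon\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $R=\diag(2m_i)$, $L=R^{-1/2}\cH_{pp}R^{-1/2}$ and $b=(\cH R)^{-1/2}\cH_{ps}$. After the change of variables $\delta P\mapsto(R/\cH)^{1/2}\delta P$, the Jacobian is
\[
J=\begin{bmatrix}-\gamma L&-\gamma b\\ b^\top&a_M\end{bmatrix}.
\]
The entries of $\cH_{ps}$ are $-2m_iv_i$, and $\cH=\sum_im_iv_i$. Also $dP^*/ds=-\cH_{pp}^{-1}\cH_{ps}$. Lemmas~\ref{l:cvt} and~\ref{l:unique} therefore give $L\succ0$ and
\begin{gather}
0<|b|^2\le2\max_iv_i,\qquad |L^{-1}b|^2=\frac2{\cH}\sum_im_i\Bigl(\frac{dp_i^*}{ds}\Bigr)^2,\label{eq:b}\\
b^\top L^{-1}b-a_M=-\Phi''(0)/\cH>0.\label{eq:schur}
\end{gather}
Let $\ell_k$ be the eigenvalues of $L$, and $b_k$ the coordinates of $b$ in an orthonormal eigenbasis. Then $\det(\gamma zI-J)=\gamma^M\det(zI+L)\chi(z)$, where
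\[
\chi(z)=\gamma z-a_M+\sum_k\frac{b_k^2}{z+\ell_k}.
\]
By~\eqref{eq:schur}, the characteristic polynomial is positive at zero. As $\gamma\to\infty$, $M$ of its roots $z$ tend to the numbers $-\ell_k$. The remaining root is then real, and the sign at zero forces it to be negative. So $J$ is stable for large $\gamma$.

A root $z=\mathrm i\omega$ with $\omega>0$ occurs exactly when
\begin{align}\label{eq:cross}
a_M=\sum_k\frac{b_k^2\ell_k}{\ell_k^2+\omega^2},\qquad \gamma=\sum_k\frac{b_k^2}{\ell_k^2+\omega^2}.
\end{align}
The first sum decreases strictly from $b^\top L^{-1}b>a_M$ to $0$ as $\omega$ increases. If $a_M\le0$, there is no solution, and (a) follows by continuity of the eigenvalues. If $a_M>0$, there is exactly one $\omega$, and the second equation defines $\gamma_M$. There,
\[
\operatorname{Im}\chi'(\mathrm i\omega)=2\omega\sum_k\frac{b_k^2\ell_k}{(\ell_k^2+\omega^2)^2}>0,\qquad
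\operatorname{Re}\frac{dz}{d\gamma}=-\frac{\omega\operatorname{Im}\chi'(\mathrm i\omega)}{|\chi'(\mathrm i\omega)|^2}<0 .
\]
Thus one simple conjugate pair crosses the imaginary axis transversally, and no other eigenvalue ever lies on that axis. This gives the eigenvalue count and the hypotheses of Hopf's theorem~\cite{marsden}. From~\eqref{eq:cross} we get $\gamma_M\le|L^{-1}b|^2$ and, by the Cauchy--Schwarz inequality, $a_M^2\le\gamma_M|b|^2$. Now~\eqref{eq:bounds} follows from~\eqref{eq:b} and Lemma~\ref{l:cvt}.

For (c), note that the proof of Lemma~\ref{l:cvt} also applies to $\Omega=\R$. As $\epsilon\to\infty$, the payoff converges locally in $C^2$ to the payoff on $\R$. The nondegenerate minimizer on $\R$ persists as a centroidal configuration for large $\epsilon$, and this must be $P^*(0)$. Hence $L$, $b$ and $a_M$ converge to their values on $\R$, where $L\succ0$ and $b\ne0$.

On $\R$, translation invariance gives $\Phi\equiv D_M$ and $dp_i^*/ds=1$. So the left side of~\eqref{eq:schur} tends to zero, and $a_M$ has a positive limit. The first equation in~\eqref{eq:cross} then forces $\omega\to0$. The second equation and~\eqref{eq:b} give $\gamma_M\to2/D_M$.
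\end{proof}

\begin{remark}
For $M=1$ we have $L=1$, and~\eqref{eq:cross} returns $\gamma_1=\gamma_c$. For $M=2$ the limit in (c) is $2\pi/(\pi-2)\approx5.50$. The classical asymptotics $D_M\sim\sqrt3\pi/(2M^2)$~\cite{panter,graf} give $2/D_M\sim4M^2/(\sqrt3\pi)$. A larger team thus needs a higher gain. It achieves a smaller payoff, and the adversary responds to relative changes of the payoff. For $M\ge2$ we do not determine on which side of $\gamma_M$ the bifurcating cycles lie.
\end{remark}

\section{Gain Ratio and Population Sizes}

\subsection{Quadratic Growth on an Interval}

We next show that $M^2$ is also the correct order for global convergence, against any number of adversaries. The collective risk need not be log-concave when $N\ge2$, so Lemma~\ref{l:cvt} needs a substitute.

Write the cells as $[x_{i-1},x_i]$, with widths $w_i$. Let $r_i$ be the distance from $x_i$ to the nearest agent, so that $w_i=r_{i-1}+r_i$. Put $\eta=\sum_iw_i|e_i|$. The following lemma is proved in Appendix~\ref{a:error}.

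\begin{lemma}\label{l:error}
There are $M_0,\eta_0,C>0$, depending only on $\epsilon$, with the following property. Let $M\ge M_0$ or $N=1$, and let $|s_j|\le\epsilon+1$ for all $j$. Let $P$ be any configuration and $P^*$ any centroidal configuration. Then
\begin{align}\label{eq:force}
|\partial_sh(P,s_j)-\partial_sh(P^*,s_j)|\le C\eta\qquad\text{for all }j.
\end{align}
If $\eta\le\eta_0M^{-2}$, then also, for all $i$,
\begin{align}\label{eq:close}
\frac1{CM}\le r_i\le\frac CM,\qquad |r_i-r_i^*|\le CM\eta,\qquad |p_i-p_i^*|\le CM^2\eta .
\end{align}
\end{lemma}

\begin{proposition}\label{p:scaling}
Let $\Omega=[-\epsilon,\epsilon]$. There are $M_0$ and $C$, depending only on $\epsilon$, such that $\Gamma(M,N)\le CM^2$ whenever $M\ge M_0$ or $N=1$. If $\epsilon\ge2$, they can be chosen so that
\begin{align}
M^2/C\le\gamma_M\le\Gamma(M,N)\le CM^2\qquad\text{for all }M\ge M_0,\ N\ge1 .
\end{align}
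\end{proposition}

\begin{proof}
Taking $\eta=0$ in~\eqref{eq:close} shows that the centroidal configuration $P^*(S)$ is unique, so it is the minimizer. Applied near $P^*$, the same estimate shows that $\partial e/\partial P$ is invertible at $P^*$. Hence $P^*(S)$ is analytic, and $\partial_{s_j}\Phi=\partial_sh(P^*,s_j)$. For $V=\cH-2\Phi$,
\[
\dot V=-2\gamma\sum_im_ie_i^2+\sum_j\frac{(\partial_{s_j}\cH-\partial_{s_j}\Phi)^2-(\partial_{s_j}\Phi)^2}{h(P,s_j)} .
\]
Each Gaussian is at least $\psi(2\epsilon)$ on $\Omega$. Therefore $m_i\ge Nw_i/C$, which gives $\sum_im_ie_i^2\ge N\eta^2/C$. Likewise, $h(P,s_j)\ge\sum_iw_i^3/C\ge1/(CM^2)$. With~\eqref{eq:force}, we obtain
\[
\dot V\le-(2\gamma-C_1M^2)\sum_im_ie_i^2 ,
\]
where $C_1$ depends only on $\epsilon$.

Let $\gamma\ge C_1M^2$. Since $V$ is bounded, $\eta^2$ is integrable in time. The function $\eta$ extends continuously to the compact closure of the state space, and velocities are bounded. So $\eta$ is uniformly continuous in time, and $\eta\to0$. From some time on, \eqref{eq:close} holds and the agents are uniformly separated. Lemma~\ref{l:conv} now proves the upper bound.

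For the lower bound, Appendix~\ref{a:error} also shows that
\begin{align}\label{eq:alimit}
\lim_{M\to\infty}a_M=\frac{\int_0^\epsilon(x^2-1)\exp(-x^2/6)\,dx}{\int_0^\epsilon\exp(-x^2/6)\,dx}.
\end{align}
For $\epsilon\ge2$, splitting at $x=1$ shows that the numerator is at least $\frac43\exp(-\frac23)-\frac23>0$. At the equilibrium for $N=1$, \eqref{eq:close} gives $v_i\le w_i^2\le CM^{-2}$. Hence $\gamma_M\ge M^2/C$ for large $M$, by~\eqref{eq:bounds}. For $N=1$ and $\gamma<\gamma_M$, the only equilibrium has a stable manifold of codimension two, so some trajectories do not converge. Thus $\Gamma(M,1)\ge\gamma_M$, and~\eqref{eq:mono} completes the proof.
\end{proof}

\begin{remark}
For $N=1$ and $\gamma<\gamma_M$, almost every trajectory fails to converge. For $N\ge2$, the lower bound is a worst-case statement, obtained from adversaries that start together.
\end{remark}

\subsection{An Infinite Stabilizing Ratio}

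The upper bound in Proposition~\ref{p:scaling} does not hold for all populations. A small, outnumbered team can fail to settle however large its gain is.

\begin{proposition}\label{p:never}
Let $M=2$, $N\ge3$ and $\Omega=[-\epsilon,\epsilon]$. There is $\epsilon_0(N)$ such that, for $\epsilon\ge\epsilon_0(N)$ and every $\gamma\ge1$, each equilibrium has an eigenvalue with positive real part. Consequently, almost every trajectory fails to converge, and $\Gamma(2,N)=\infty$.
\end{proposition}

\begin{proof}
At an equilibrium, shift the origin so that the ordinary agents are at $\pm r$. Then $\partial c_i/\partial p_i=r\bar\phi(0)/(2m_i)$, and $m_i\le N$. By~\eqref{eq:var}, applied to each adversary, the trace of the Jacobian is at least $\gamma(r\bar\phi(0)/N-2)-N$. It is therefore positive unless
\begin{align}\label{eq:lowdensity}
r\bar\phi(0)\le N(N+2).
\end{align}
Appendix~\ref{a:two} shows that, for $\epsilon\ge\epsilon_0(N)$, every equilibrium satisfying~\eqref{eq:lowdensity} has $\partial_s^2h(P,s_j)>0$ for all $j$. The diagonal block $\cH_{ss}$ is then positive definite.

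By~\eqref{eq:dyn}, a number $\lambda$ is an eigenvalue of the Jacobian exactly when
\[
\nabla^2\cH+\lambda\diag\bigl(2m_1/\gamma,\ 2m_2/\gamma,\ -h(P,s_1),\dots,-h(P,s_N)\bigr)
\]
is singular. This symmetric matrix has at least $N\ge3$ positive eigenvalues for small $\lambda>0$, and exactly two for large $\lambda$. It is thus singular at some $\lambda>0$.

The last claim follows by a standard argument~\cite{panageas}. By the center-stable manifold theorem, each equilibrium has a neighborhood in which the trajectories that never leave form a null set. Countably many of these neighborhoods cover the equilibria. Preimages of null sets under the flow at integer times are null.
\end{proof}

\subsection{One Ordinary Agent in a Convex Workspace}

Now let $M=1$ and let $d$ be arbitrary. Put $m(s)=\int_\Omega\psi(x-s)\,dx$ and $\pi_s=\psi(\cdot-s)/m(s)$ on $\Omega$. Let $c(s)$ and $Q(s)$ be the mean and covariance of $\pi_s$, and put $\tau=\operatorname{tr}Q$ and $n=s-c(s)$. Then
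\begin{align}\label{eq:one}
h(p,s)=m(s)\bigl(\tau+|c(s)-p|^2\bigr),\qquad\nabla\log m=-n,\qquad\nabla c=Q .
\end{align}

\begin{lemma}\label{l:mom}
Let $s\in\Omega$, let $u$ be a unit vector, and put $v=u^\top Qu$. Then $v\le1$, and
\[
|Qu|^2\le v\tau,\qquad |u^\top\nabla\tau|\le2\tau\sqrt{1-v},\qquad v+(n^\top u)^2\le d .
\]
\end{lemma}

\begin{proof}
The Brascamp--Lieb inequality~\cite{bl} states that $\Var g\le\E|\nabla g|^2$ under a standard Gaussian conditioned on a convex set. Linear $g$ gives $v\le1$. The bound on $|Qu|$ follows from $Q^2\preceq\tau Q$.

Put $y=x-c(s)$ and $k=u^\top\nabla\tau=\E[|y|^2u^\top y]$. The Cauchy--Schwarz inequality gives $\Var|y|^2\ge k^2/v$. Taking $g=|y|^2+\lambda u^\top y$, we obtain
\[
k^2/v+2\lambda k+\lambda^2v\le4\tau+\lambda^2\qquad\text{for all }\lambda\in\R .
\]
Optimizing in $\lambda$ yields $k^2\le4\tau v(1-v)\le4\tau^2(1-v)$.

Finally, the field $(x-s)\psi(x-s)$ has nonnegative outward flux through $\partial\Omega$, by convexity. The divergence theorem gives $\E|x-s|^2\le d$. Hence $v+(n^\top u)^2=\E(u^\top(x-s))^2\le d$.
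\end{proof}

\begin{proposition}\label{p:convex}
For every compact convex workspace $\Omega\subset\R^d$ with nonempty interior,
\begin{align}
\Gamma(1,1)\le2,\qquad \Gamma(1,N)\le d+1\quad\text{for all }N .
\end{align}
For every $d$, $N$ and $0<\gamma<2$, there is a box in which~\eqref{eq:dyn} with $M=1$ has a nonconstant periodic trajectory.
\end{proposition}

\begin{proof}
The minimizer $P^*(S)=c_1$ is analytic, and $|p-c_1|=|e|$. By Lemma~\ref{l:conv}, the upper bounds require only $\dot V\le-|e|^2/C$.

First let $N=1$ and $V=\log\cH-2\log\Phi$. Put $G=\tau+|e|^2$. By~\eqref{eq:one}, $\dot s=\nabla\log\Phi+\zeta$, where
\[
\zeta=\nabla_s\log\frac{\cH}{\Phi}=\frac{2Qe-|e|^2\nabla\tau/\tau}{G}.
\]
For every unit vector $u$, Lemma~\ref{l:mom} gives
\[
G|u^\top\zeta|\le2|e|\bigl(\sqrt{v\tau}+|e|\sqrt{1-v}\bigr)\le2|e|\sqrt G .
\]
Therefore
\[
\dot V=-\frac{2\gamma|e|^2}{G}+|\zeta|^2-|\nabla\log\Phi|^2\le-\frac{2(\gamma-2)|e|^2}{G},
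\]
which proves $\Gamma(1,1)\le2$.

For general $N$, take $V=\cH-2\Phi$. In the $j$-th term below, $Q$, $\tau$ and $n$ are evaluated at $s_j$, and we put $z=c(s_j)-p$ and $G=\tau+|z|^2$. We have $\nabla_{s_j}\Phi=\nabla_sh(c_1,s_j)$. Expanding $|x-c_1|^2=|x-p|^2-2e^\top(x-p)+|e|^2$ gives
\[
\nabla_{s_j}\Phi=m(s_j)\bigl[G\dot s_j-2(Q-nz^\top)e-|e|^2n\bigr].
\]
It follows that
\[
\dot V=-\sum_jm(s_j)\Bigl\{G|\dot s_j|^2-4e^\top(Q-zn^\top)\dot s_j+2(\gamma-n^\top\dot s_j)|e|^2\Bigr\}.
\]
Write $\dot s_j=|\dot s_j|u$ with $|u|=1$, and put $\nu=n^\top u$. After completing the square, the expression in braces is at least $2|e|^2(\gamma-X/G)$, where
\[
X=G\nu|\dot s_j|+2|Qu-\nu z|^2 .
\]
By~\eqref{eq:one}, $G\dot s_j=-Gn+\nabla\tau+2Qz$. Substituting this and using Lemma~\ref{l:mom}, we find
\begin{align*}
X&=\nu^2(|z|^2-\tau)+\nu\,u^\top\nabla\tau+2|Qu|^2-2\nu z^\top Qu\\
&\le\nu^2(|z|^2-\tau)+\tau(\nu^2+1-v)+2v\tau+(\nu^2\tau+v|z|^2)\\
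&\le(1+\nu^2+v)G\le(d+1)G .
\end{align*}
Thus $\dot V\le-2(\gamma-d-1)|e|^2\sum_jm(s_j)$, and $\Gamma(1,N)\le d+1$.

For the last claim, coincident adversaries reduce the problem to $N=1$. Choose $\epsilon$ with $\gamma_c>\gamma$, and take $\Omega=[-\epsilon,\epsilon]\times[-\delta,\delta]^{d-1}$. By symmetry, two agents on the first axis stay on it. There, the payoff is a constant multiple of $h+\kappa m$, where $h$ and $m$ now refer to the interval and $0\le\kappa\le(d-1)\delta^2$. Equilibria on the axis solve $\Phi'+\kappa m'=0$. Both $\Phi'(s)$ and $m'(s)$ have the sign of $-s$, so the center is the only one. For small $\delta$ it is a source of this planar system, by continuity from Proposition~\ref{p:global}(b). The Poincar\'e--Bendixson theorem provides a periodic orbit.
\end{proof}

\begin{remark}
In the planar setting of~\cite{zps}, a single ordinary agent with $k^p>3k^s$ brings the system to rest from every initial state. This choice requires no knowledge of the shape of the convex workspace, the spread $\sigma$, or the number of adversaries. The limit need not be a Nash equilibrium.
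\end{remark}

\section{Conclusion}

For one ordinary agent and one adversary on an interval, the Hopf threshold of~\cite{zps} is the exact boundary between global convergence and persistent oscillation. Against one adversary on a sufficiently long interval, the bifurcation occurs for every team size. For large teams on intervals with $\epsilon\ge2$, the global stabilizing ratio has order $M^2$, uniformly in the number of adversaries, which answers the population-size question of~\cite{zps2} in that regime. Two ordinary agents facing three or more adversaries can have an infinite stabilizing ratio, whereas a single ordinary agent in a convex workspace has ratio at most $d+1$. Uniqueness of the cycle far from the bifurcation remains open, as does global convergence for two or more ordinary agents in the plane.

\appendix
\section*{Appendix}

\section{Distance to the Centroidal Configuration}\label{a:error}

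We prove Lemma~\ref{l:error} and the limit~\eqref{eq:alimit}. Put $\rho=\bar\phi/N$. On $\Omega$, the function $\log\rho$ and its derivatives of any fixed order are bounded in terms of $\epsilon$ alone. All constants below depend only on $\epsilon$.

\medskip\noindent\emph{Cell sizes.}
The distances from $c_i$ to the endpoints of its cell are $r_{i-1}+e_i$ and $r_i-e_i$. Reflecting the cell about its midpoint changes $\rho$ by a factor of at most $\exp(Cw_i)$. So these two distances differ by at most that factor. Since $r_{i-1},r_i,|e_i|\le w_i\le2\epsilon$, we obtain
\[
r_i^2\le\exp(Cw_i)\,r_{i-1}^2+Cw_i|e_i| ,
\]
and the same inequality with $r_{i-1}$ and $r_i$ exchanged. Iterating, and using $\sum_iw_i=2\epsilon$, gives
\[
\max_ir_i^2\le C\bigl(\min_ir_i^2+\eta\bigr).
\]
Also $\min_ir_i\le\epsilon/M\le\max_ir_i$. For a small enough $\eta_0$, this proves the first estimate in~\eqref{eq:close}. That estimate applies in particular to $P^*$. If $\eta>\eta_0M^{-2}$, then both $f_P$ and $f_{P^*}$ are at most $C\eta$ on $\Omega$, and~\eqref{eq:force} follows. From now on, assume $\eta\le\eta_0M^{-2}$, so that $\sum_i|e_i|\le CM\eta$.

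\medskip\noindent\emph{Comparison for large $M$.}
We use the cube-root coordinate of Panter and Dite~\cite{panter}, $Y(x)=\int_{-\epsilon}^x\rho^{1/3}$. For a cell $[x,x+w]$, let $x+l(x,w)$ be its centroid and let $\Delta=Y(x+w)-Y(x)$. With $\lambda=\rho'(x)/\rho(x)$,
\[
l=\frac w2+\frac{\lambda w^2}{12}+O(w^3),\qquad \Delta=Y'(x)\Bigl(w+\frac{\lambda w^2}6\Bigr)+O(w^3),
\]
and $Y'(x+w)=Y'(x)(1+\lambda w/3)+O(w^2)$. Taylor's formula with integral remainder therefore gives
\[
2Y'(x)\,l=\Delta+w^3R^-(x,w),\qquad 2Y'(x+w)(w-l)=\Delta+w^3R^+(x,w),
\]
where $R^\pm$ are uniformly bounded and Lipschitz. At an interior cell boundary, $(c_{i+1}-x_i)-(x_i-c_i)=e_i+e_{i+1}$. With subscripts indicating the cell, this becomes
\begin{align}\label{eq:delta}
\Delta_{i+1}-\Delta_i=w_i^3R_i^+-w_{i+1}^3R_{i+1}^-+2Y'(x_i)(e_i+e_{i+1}).
\end{align}

Let $\delta=\max_i|\Delta_i-\Delta_i^*|$. Summation gives $|Y(x_i)-Y(x_i^*)|\le M\delta$, so $|x_i-x_i^*|\le CM\delta$. Since
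\[
w_i=\int_0^{\Delta_i}(Y^{-1})'\bigl(Y(x_{i-1})+t\bigr)\,dt
\]
and $\Delta_i,\Delta_i^*\le C/M$, we have $|w_i-w_i^*|\le C\delta$. Each term $w_i^3R_i^\pm$ thus differs from its starred counterpart by at most $CM^{-2}\delta$.

The numbers $\Delta_i-\Delta_i^*$ sum to zero, so $\delta$ is at most their total variation. Subtracting the starred version of~\eqref{eq:delta} and summing absolute values, we get
\[
\delta\le C\delta/M+CM\eta .
\]
For $M\ge M_0$, this gives $\delta\le CM\eta$. Now $r_{i-1}=l(x_{i-1},w_i)-e_i$, with $|\partial_xl|\le Cw$ and $|\partial_wl|\le C$. Together with $r_M=w_M-r_{M-1}$ and $p_i=x_{i-1}+r_{i-1}$, this proves the remaining estimates in~\eqref{eq:close}.

\medskip\noindent\emph{The case $N=1$ and $M<M_0$.}
Along the segment from $P$ to $P^*$, all cell widths, and hence all variances $v_i$, are at least $1/C$. The row-sum bound in the proof of Lemma~\ref{l:cvt} gives $\max_i|p_i-p_i^*|\le C\max_i|e_i|\le C\eta$. So~\eqref{eq:close} holds in this case too.

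\medskip\noindent\emph{Proof of~\eqref{eq:force}.}
With the bounded Lipschitz function $g=-\psi'(\cdot-s_j)$,
\[
\partial_sh(P,s_j)=\sum_{i=1}^M\int_{-r_{i-1}}^{r_i}t^2g(p_i+t)\,dt .
\]
By~\eqref{eq:close}, each term differs from its starred counterpart by at most $C(M^{-2}\cdot M\eta+M^{-3}\cdot M^2\eta)$. Summing over $i$ completes the proof of Lemma~\ref{l:error}.

\medskip\noindent\emph{Proof of~\eqref{eq:alimit}.}
Take $\rho=\psi$ and $P=P^*(0)$. Then~\eqref{eq:delta} gives $|\Delta_{i+1}-\Delta_i|\le CM^{-3}$. Hence $\Delta_i=\bar\Delta(1+O(1/M))$ uniformly in $i$, where $\bar\Delta=Y(\epsilon)/M$. On each cell, $\psi$ is constant up to a factor $1+O(1/M)$. Therefore
\[
\int_{x_{i-1}}^{x_i}f_P\psi\,dx=\frac{\Delta_i^3}{12}\bigl(1+O(1/M)\bigr)=\frac{\bar\Delta^2}{12}\bigl(1+O(1/M)\bigr)\int_{x_{i-1}}^{x_i}\psi^{1/3}dx .
\]
So $\hat\pi$ converges weakly to the density on $\Omega$ proportional to $\exp(-x^2/6)$, and~\eqref{eq:var} gives~\eqref{eq:alimit}.

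\section{Equilibria of Two Agents on a Long Interval}\label{a:two}

Fix $N$, and consider any sequence of equilibria satisfying~\eqref{eq:lowdensity} with $\epsilon\to\infty$. It suffices to find a subsequence along which every $\partial_s^2h(P,s_j)$ has a positive limit. In the shifted coordinates, $f_P(x)=(|x|-r)^2$ and $\Omega=[-\alpha,\beta]$, with $\alpha,\beta>r$. We pass to subsequences freely.

\medskip\noindent\emph{Case 1: $r$ is bounded.}
An adversary with $s_j\ge1$ places mass at least $1/4$ on $[s_j-1,s_j]$. The centroid of the right cell then satisfies $r\ge(s_j-1)/(4N)$. The same holds on the left, so all $s_j$ are bounded, and we may assume that $r$ and $S$ converge.

After a reflection, $\beta\to\infty$. The limit of $r$ is then the centroid of $[0,\infty)$, so it is positive. Adding all the equilibrium equations gives
\[
0=\sum_i\partial_{p_i}\cH+\sum_j\partial_{s_j}\cH=(\alpha-r)^2\bar\phi(-\alpha)-(\beta-r)^2\bar\phi(\beta).
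\]
The last term tends to zero. A finite limit of $\alpha$ would therefore equal the limit of $r$. This is impossible, because $-r$ is the centroid of $[-\alpha,0]$. Hence $\alpha\to\infty$, and the limit is an equilibrium on $\R$.

On $\R$ we have $h=1+s^2+r^2-2r\E|X_s|$, where $X_s$ is Gaussian with mean $s$ and variance one. The equilibrium equations imply
\[
s_j=r\,\E\operatorname{sgn}X_{s_j},\qquad r=\frac1N\sum_j\E|X_{s_j}| .
\]
Let $s=\max_j|s_j|$. Since $\E|X_t|$ increases with $|t|$, we have $\E|X_s|\ge r$. Suppose that $s>0$. The conditional mean of $\operatorname{sgn}X_s$ given $|X_s|$ is $\tanh(s|X_s|)$, which is strictly increasing in $|X_s|$. So $|X_s|$ and $\operatorname{sgn}X_s$ have positive covariance, and
\[
s=\E\bigl[|X_s|\operatorname{sgn}X_s\bigr]>\E|X_s|\cdot\frac sr\ge s ,
\]
a contradiction. Thus all $s_j=0$ and $r=\sqrt{2/\pi}$. The limit of each second derivative is $2-4r\psi(0)=2-4/\pi>0$.

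\medskip\noindent\emph{Case 2: $r\to\infty$.}
By~\eqref{eq:lowdensity}, $r\psi(s_j)$ is bounded, so $|s_j|\to\infty$ for every $j$. We may assume that the sign of each $s_j$ is fixed. Each adversary has a negligible effect on the opposite cell:
\begin{align}\label{eq:tail}
\int_{xs_j<0}(|x|+r)\psi(x-s_j)\,dx\le\psi(s_j)\Bigl(\frac1{s_j^2}+\frac r{|s_j|}\Bigr)\to0 .
\end{align}
For $s_j>0$, put $I_j=\int_0^\beta(x-r)\psi(x-s_j)\,dx$. Integrate by parts in the equation $\partial_sh(P,s_j)=0$. The boundary term at $-\alpha$ is at most $\alpha^2\psi(\alpha)\to0$, so~\eqref{eq:tail} gives
\[
2I_j=(\beta-r)^2\psi(\beta-s_j)+o(1).
\]
The centroid equation of the right cell and~\eqref{eq:tail} give $\sum_{s_j>0}I_j=o(1)$. Hence, for each $j$ with $s_j>0$, both $I_j$ and $(\beta-r)^2\psi(\beta-s_j)$ tend to zero. Since $1\le s_j\le\beta$ eventually,
\[
\beta-r\ge I_j+\int_0^\beta(\beta-x)\psi(x-s_j)\,dx\ge I_j+\int_0^1y\psi(y)\,dy .
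\]
So $\beta-r$ stays away from zero, and therefore $\beta-s_j\to\infty$. Now $I_j=(1+o(1))(s_j-r)+o(1)$, which gives $s_j-r\to0$. Because $f_P(x)\le(x-r)^2$, dominated convergence yields
\[
\partial_s^2h(P,s_j)=\int_\Omega f_P(x)\psi''(x-s_j)\,dx\longrightarrow\int_\R y^2\psi''(y)\,dy=2 .
\]
The adversaries with $s_j<0$ are treated symmetrically.

\begin{thebibliography}{99}

\bibitem{ama} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16, 2005.

\bibitem{bl} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22, 1976.

\bibitem{chen} Y. Chen and M. E. H. Ismail. Ladder operators and differential equations for orthogonal polynomials. \emph{J. Phys. A}, 30, 1997.

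\bibitem{cortes} J. Cort\'es, S. Mart\'inez, T. Karatas and F. Bullo. Coverage control for mobile sensing networks. \emph{IEEE Trans. Robot. Autom.}, 20, 2004.

\bibitem{doan} T. T. Doan. Convergence rates of two-time-scale gradient descent-ascent dynamics for solving nonconvex min-max problems. arXiv:2112.09579, 2021.

\bibitem{dominici} D. Dominici and F. Marcell\'an. Truncated Hermite polynomials. arXiv:2208.01125, 2022.

\bibitem{fiez} T. Fiez and L. Ratliff. Gradient descent-ascent provably converges to strict local minmax equilibria with a finite timescale separation. arXiv:2009.14820, 2020.

\bibitem{fleischer} P. E. Fleischer. Sufficient conditions for achieving minimum distortion in a quantizer. \emph{IEEE Int. Conv. Rec.}, 1964.

\bibitem{graf} S. Graf and H. Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Springer, 2000.

\bibitem{keene} J. Keene, C. Manzie, A. Chapman and P. M. Dower. Time-varying coverage via diffeomorphic coverage control. arXiv:2611.20489, 2026.

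\bibitem{kieffer} J. C. Kieffer. Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function. \emph{IEEE Trans. Inf. Theory}, 29, 1983.

\bibitem{lee} S. G. Lee and M. Egerstedt. Multi-robot control using time-varying density functions. arXiv:1404.0338, 2014.

\bibitem{lin} T. Lin, C. Jin and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. arXiv:1906.00331, 2019.

\bibitem{lloyd} S. P. Lloyd. Least squares quantization in PCM. \emph{IEEE Trans. Inf. Theory}, 28, 1982.

\bibitem{marsden} J. E. Marsden and M. McCracken. \emph{The Hopf Bifurcation and Its Applications}. Springer, 1976.

\bibitem{panageas} I. Panageas and G. Piliouras. Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. In \emph{ITCS}, 2017.

\bibitem{panter} P. F. Panter and W. Dite. Quantization distortion in pulse-count modulation with nonuniform spacing of levels. \emph{Proc. IRE}, 39, 1951.

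\bibitem{prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 1973.

\bibitem{szego} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society, 1975.

\bibitem{yang} J. Yang, N. Kiyavash and N. He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. In \emph{NeurIPS}, 2020.

\bibitem{zps} R. Zheng, M. Pirani and D. Spinello. Game-theoretic area coverage control with cooperative-adversarial multi-agent systems. arXiv:2606.10201, version of June 2026.

\bibitem{zps2} R. Zheng, M. Pirani and D. Spinello. Game-theoretic area coverage control with cooperative-adversarial multi-agent systems. arXiv:2606.10201, revised version dated December 2026.

\end{thebibliography}

\end{document}
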